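# EXACT LIMITS OF NORMAL APPROXIMATION FOR POSITIVE SEQUENTIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Normal approximation at a point is studied for density estimators that are sums of non-negative functions of single independent observations. The estimators are centred at the true density and scaled by their standard deviation. Over a local class of densities of smoothness $\lambda\in(0,2]$, the least worst-case Kolmogorov distance is asymptotic to $C^*n^{-\lambda/(2+2\lambda)}$. The constant, an optimal kernel and the exact factor lost by recursive estimators are found. The delta-sequence estimator of Prakasa Rao (1979) never attains this order, and a series test decides which decreasing rates it can attain.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations with density $f$. Kernel estimators that can be updated one observation at a time go back to Wolverton and Wagner (1969), Yamato (1971) and Deheuvels (1973). Prakasa Rao (1979) replaced the kernel by a delta-family of positive type (Walter and Blum, 1979) and considered

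$$f_n(x)=\frac1{\gamma_n}\sum_{i=1}^n h_i\,\delta_{h_i}(x-X_i),\qquad \gamma_n=\sum_{i=1}^n h_i. \tag{1.1}$$

His Theorem 2.2 is a Berry–Esseen bound of order $\gamma_n^{-1/2}$ for $f_n(x)$ centred at its mean. Inference about the density needs centring at $f(x)$. In a remark he recalls a bound of that kind for kernel estimators (Prakasa Rao, 1977), and leaves the sequential case aside.

Fotopoulos (1992) obtained the order $n^{-1/3+\epsilon}$ for the equally weighted recursive estimator with a random sample size. Hall (1992) and Calonico, Cattaneo and Farrell (2018) used Edgeworth expansions to optimize coverage error for non-recursive estimators with a given kernel. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) compared recursive schemes by squared error and variance. Among the schemes of the latter paper, the weights in (1.1) minimize the asymptotic variance.

We ask how accurate the normal approximation can be when the delta-family, the bandwidths and the weights are all free. We first show that the order $\gamma_n^{-1/2}$ cannot be improved by any delta-family of positive type with the usual variance asymptotics. We then centre at $f(x)$ and take the worst case over the local class (2.7) of densities of smoothness $\lambda\le2$. With $\rho=\lambda/(2+2\lambda)$, the results are as follows.

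1. A rate $\varepsilon_n\downarrow0$ is attained by some estimator (1.1) if and only if $\sum(n\varepsilon_n^2)^{-1-\lambda}<\infty$. In particular $n^{-\rho}$ is not attained.
2. Among all estimators $\sum_{i\le n}g_{ni}(X_i)$ with $g_{ni}\ge0$, the least distance is asymptotic to $C^*n^{-\rho}$, with $C^*$ explicit. It is attained with the discontinuous kernel $1+(1-\frac34|u|^\lambda)^{1/2}$, $|u|\le1$.
3. Among the recursive estimators of this kind, the best constant is larger by an explicit factor, about $1.172$ for $\lambda=1$ and $1.151$ for $\lambda=2$.

For a given kernel, the order $n^{-\rho}$ is what the Edgeworth expansions suggest. To our knowledge the series test, the lower bounds over arbitrary $g_{ni}\ge0$ and the two constants are new. Throughout we scale by the exact standard deviation, as Prakasa Rao does. Nothing is claimed for signed kernels or studentized statistics.

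Section 2 treats the estimator (1.1). The best constants are found in Section 3.

## 2. NORMAL APPROXIMATION OF THE SEQUENTIAL ESTIMATOR

Non-negative bounded functions $\delta_t$, $t>0$, form a *delta-family of positive type* $\alpha>0$ if, as $t\to0$,

$$\int_J\delta_t=1+O(t^\alpha),\qquad \sup_{|u|>t^\alpha}\delta_t(u)=O(t^\alpha),\qquad \|\delta_t\|_\infty\asymp t^{-1}. \tag{2.1}$$

Here $J$ is a fixed bounded interval with $0$ in its interior. In (1.1) it is assumed that $h_n\downarrow0$ and $\gamma_n\to\infty$.

We take $x=0$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put

$$\Delta(W)=\sup_y|P(W\le y)-\Phi(y)|.$$

The letters $c,C$ denote positive constants that may change from line to line.

We need an expansion that does not assume third moments. It is a smoothed form of the leading-term expansion of Hall (1982); see also Hall and Barbour (1984). Let $Y_1,\dots,Y_n$ be independent and non-negative with $\sum\operatorname{var}Y_i=1$, and let $b$ be real. Put

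$$m_i=EY_i,\quad q_i=EY_i^2,\quad \ell(u)=\min(u^2,u^3),\quad \Lambda=\sum E\ell(Y_i),$$

$$W=b+\sum(Y_i-m_i),\qquad R=\Lambda^{4/3}+\sum m_iq_i+b^2.$$

If $\Lambda\le1$, splitting the expectation at $Y_i=1$ gives

$$q_i\le2\{E\ell(Y_i)\}^{2/3}. \tag{2.2}$$

Let $e(v)=e^{\mathrm iv}-1-\mathrm iv+v^2/2$. For $1<s\le2$ let $\Phi_s$ and $\phi_s$ belong to the law $N(0,s^2)$, and define

$$Q(y,u)=\int_0^u\Big\{1+\frac{yt}{s^2}-\exp\frac{2yt-t^2}{2s^2}\Big\}\,dt.$$

For each fixed $y$, uniformly in $s$ and $u\ge0$,

$$|Q(y,u)|+|u\,\partial_uQ(y,u)|\le C\ell(u). \tag{2.3}$$

**Lemma 2.1:** *If $\Lambda\le1$, then for all real $t$ and $y$,*

$$\Big|Ee^{\mathrm itW}-e^{-t^2/2}\Big\{1+\mathrm itb+\sum E\,e(tY_i)\Big\}\Big|\le C(t^2+t^8)R, \tag{2.4}$$

$$\Big|\sum EQ(y,Y_i)-b\Big|\le\frac{\Delta(W)+C_sR}{\phi_s(y)}. \tag{2.5}$$

*Proof:* Let $a_i=Ee^{\mathrm it(Y_i-m_i)}$ and $a_i'=\exp(-\frac12t^2\operatorname{var}Y_i)$. Since $|e'(v)|\le v^2/2$,

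$$a_i-a_i'=E\,e(tY_i)+O(|t|^3m_iq_i+t^4q_i^2).$$

We have $|e(tu)|\le(t^2+|t|^3)\ell(u)$. By (2.2), $\sum m_iq_i\le C\Lambda$ and $\sum q_i^2\le C\Lambda^{4/3}$. Hence $\sum|a_i-a_i'|\le C(t^2+t^4)\Lambda$.

All the factors have modulus at most one, so telescoping twice gives

$$\Big|\prod a_i-\prod a_i'-\sum_i(a_i-a_i')\prod_{j\ne i}a_j'\Big|\le\Big(\sum|a_i-a_i'|\Big)^2.$$

Also $|\prod_{j\ne i}a_j'-e^{-t^2/2}|\le t^2\Lambda^{2/3}$. This proves (2.4) for $b=0$. For general $b$, multiply by $e^{\mathrm itb}$ and use $|b|\Lambda\le b^2+\Lambda^2$.

Now add to $W$ an independent $N(0,s^2-1)$ variable. The distribution function of the sum is within $\Delta(W)$ of $\Phi_s$. As a function of $y$,

$$\phi_s(y)Q(y,u)=\Phi_s(y-u)-\Phi_s(y)+u\phi_s(y)-\tfrac12u^2\phi_s'(y)$$

has Fourier–Stieltjes transform $e^{-s^2t^2/2}e(tu)$. By (2.4) and Fourier inversion, the same distribution function is within $C_sR$ of $\Phi_s(y)+\phi_s(y)\{\sum EQ(y,Y_i)-b\}$. This gives (2.5). ∎

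The variance condition in the next theorem is relation (2.25) of Prakasa Rao (1979).

**Theorem 2.2:** *Let $f_n$ be given by (1.1) with any delta-family of positive type. Suppose that $f$ is continuous at $0$ and that $\gamma_n\operatorname{var}f_n(0)\to\gamma f(0)>0$. Then*

$$\liminf_{n\to\infty}\ \gamma_n^{1/2}\,\Delta\Big(\frac{f_n(0)-Ef_n(0)}{\sqrt{\operatorname{var}f_n(0)}}\Big)\ge\frac16\Big(\frac{\gamma}{2\pi f(0)}\Big)^{1/2}. \tag{2.6}$$

*Proof:* Let $Y_i$ be the $i$th term of $f_n(0)$ divided by $\sqrt{\operatorname{var}f_n(0)}$, and take $b=0$. By (2.1), $E\delta_t(-X_1)\to f(0)$, $Y_i\le C\gamma_n^{-1/2}$ and $m_i\le Ch_i\gamma_n^{-1/2}$. Since $\sum h_i^2=o(\gamma_n)$, it follows that $R=o(\gamma_n^{-1/2})$. The Cauchy–Schwarz inequality gives

$$\sum EY_i^3\ge\frac{(\sum q_i)^2}{\sum m_i}\ge\frac1{\sum m_i}\sim\Big(\frac\gamma{f(0)\gamma_n}\Big)^{1/2}.$$

Now $Q(0,u)\sim u^3/(6s^2)$ as $u\to0$. Apply (2.5) at $y=0$, let $n\to\infty$, and then let $s\downarrow1$. ∎

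We turn to centring at $f(0)$. Fix

$$0<\lambda\le2,\qquad A,L>0,\qquad 1<r\le\tfrac32,\qquad 0<d\le\frac1{4A}.$$

Let $\mathcal F$ be the set of densities with

$$A\le f(0)\le rA,\qquad |f(u)-f(0)-au|\le L|u|^\lambda\quad(|u|\le d), \tag{2.7}$$

where $a=0$ if $\lambda\le1$ and $a=f'(0)$ if $\lambda>1$. Local classes of this kind were used by Sacks and Ylvisaker (1981).

A *positive estimator* is a sum $\hat f=\sum_{i=1}^ng_i(X_i)$ with Borel functions $g_i\ge0$, which may depend on $n$. Let $\sigma_f^2$ be its variance under $f$, and let $b_f=(E_f\hat f-f(0))/\sigma_f$. Define

$$D=D(\hat f)=\sup_{f\in\mathcal F}\Delta\Big(\frac{\hat f-f(0)}{\sigma_f}\Big),$$

with $D=1$ if some $\sigma_f$ is zero or infinite.

A sequence of positive estimators is *recursive* if

$$\hat f_n=c_n\sum_{i=1}^ng_i(X_i),\qquad c_n>0, \tag{2.8}$$

with $g_i$ not depending on $n$. Equivalently, each estimate is a positive constant times the previous one, plus a non-negative function of the new observation. The estimator (1.1) is recursive. By (2.1), its functions $g_i(u)=h_i\delta_{h_i}(-u)$ are uniformly bounded.

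Fix a compactly supported Lipschitz density $f_0$ equal to $A$ on $[-d,d]$. Choose a function $\psi$, non-decreasing in $|u|$ and Lipschitz away from $0$, such that

$$\psi(u)=c_0|u|^\lambda\ \ (|u|\le d),\qquad \psi\le\tfrac34,\qquad \int\psi f_0=1-\frac1r,$$

where $0<c_0\le L/(rA)$. This is possible for small $c_0$, because $1-1/r\le1/3$ and $f_0$ has mass at least $1/2$ outside $[-d,d]$. Then $f_0$ and $f_1=r(1-\psi)f_0$ belong to $\mathcal F$. Subscripts $0$ and $1$ on $E$, $\sigma$ and $b$ refer to these two densities.

For a positive estimator put $Y_i=g_i(X_i)/\sigma_0$, and compute $m_i$, $q_i$ and $\Lambda$ under $f_0$. Put also

$$\beta_i=E_0\{Y_i\psi(X_i)\},\qquad \beta=\sum\beta_i.$$

The next lemma shows that an accurate normal approximation forces the $g_i$ to be small and concentrated near $0$.

**Lemma 2.3:** *Along any sequence of positive estimators with $D\to0$,*

$$\Lambda+\beta+|b_0|=O(D),\qquad \sum m_iq_i=o(D),\qquad \sum m_i^2\to0.$$

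*Proof:* The ratio $f_1/f_0$ is bounded above and below, and $\operatorname{var}_fg=\min_a\int(g-a)^2f$. Hence $\sigma_1\asymp\sigma_0$. The quantities $\Lambda$ and $\sum m_iq_i$ therefore change only by bounded factors when $f_0$ is replaced by $f_1$.

Under either density, $(\hat f-f(0))/\sigma_f$ has variance one and converges in law to $N(0,1)$. Its mean is bounded by Chebyshev's inequality, and so tends to zero by uniform integrability. Thus $b_0,b_1\to0$. Since $rf_0-f_1=r\psi f_0$ and $rf_0(0)=f_1(0)$,

$$\beta=b_0-\frac{\sigma_1}{r\sigma_0}\,b_1\to0. \tag{2.9}$$

For $0<\delta<d$, splitting at $|X_i|=\delta$ gives

$$m_i\le(2A\delta q_i)^{1/2}+C_\delta\beta_i. \tag{2.10}$$

Since $\sum q_i=1+\sum m_i^2$ and $\delta$ is arbitrary, we get $\sum m_i^2\to0$.

As $E_0|Y_i-m_i|\le2m_i$, the centred summands are uniformly asymptotically negligible. Their variances sum to one and their sum tends in law to $N(0,1)$. By the converse part of the Lindeberg–Feller theorem (Chung, 1974, Theorem 7.2.1), they satisfy Lindeberg's condition. Together with $\sum m_i^2\to0$, this gives $\Lambda\to0$.

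Put $\eta=\Lambda+|b_0|+|b_1|$. By (2.2), (2.9) and (2.10),

$$\sum m_iq_i\le C\delta^{1/2}\Lambda+C_\delta\,\eta\,\Lambda^{2/3}$$

for every small $\delta$, so $\sum m_iq_i=o(\eta)$. Hence $R=o(\eta)$ under both densities.

Take $s=2$. For $u\ge0$,

$$Q(0,u)-Q(-s^2,u)=\int_0^u\{t-e^{-t^2/2s^2}(1-e^{-t})\}\,dt\ge\int_0^u(t-1+e^{-t})\,dt\ge c\,\ell(u).$$

Apply (2.5) under $f_0$ at $y=0$ and $y=-s^2$, and subtract. The bias cancels, leaving $\Lambda\le CD+o(\eta)$. Next, (2.3) and (2.5) at $y=0$ give $|b_j|\le CD+C\Lambda+o(\eta)$ for $j=0,1$. Hence $\eta=O(D)$, and the lemma follows. ∎

**Theorem 2.4:** (a) *Every recursive sequence (2.8) with uniformly bounded $g_i$, and in particular every estimator (1.1), satisfies*

$$\sum_{n=1}^\infty\{nD(\hat f_n)^2\}^{-1-\lambda}<\infty\qquad\text{and}\qquad n^\rho D(\hat f_n)\to\infty.$$

(b) *Conversely, let $\varepsilon_n\downarrow0$ and $\sum(n\varepsilon_n^2)^{-1-\lambda}<\infty$. Let $\delta_t$ be the uniform density on $[-t/2,t/2]$. Then there are bandwidths for which (1.1) satisfies $D(f_n(0))=O(\varepsilon_n)$.*

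*Proof:* We use the inequalities of Hardy and Copson (Hardy, Littlewood and Pólya, 1952, Theorems 326 and 331). They imply that if $p>1$ and $(u_n)\in l^p$ is non-negative, then $(n^{-1}\sum_{i\le n}u_i)$ and $(\sum_{i\ge n}u_i/i)$ are in $l^p$.

(a) There is a constant $c$ such that $D\ge c\min(1,\beta)$ for all positive estimators with $0<\sigma_0<\infty$. Otherwise some sequence would contradict Lemma 2.3.

Let $g_i\le M$, and put $\mu_i=E_0g_i$, $v_i=E_0g_i^2$ and $a_i=E_0(g_i\psi)$. The interval $|u|\le d\mu_i/M$ contributes at most $2Ad\mu_i\le\mu_i/2$ to $\mu_i$. Outside it, $\psi\ge c\mu_i^\lambda$. Since $v_i\le M\mu_i$, we obtain

$$a_i\ge c\,v_i^{1+\lambda}.$$

Let $S_i=a_1+\dots+a_i$ and $u_i=v_i/S_i^2$, with $u_i=0$ if $S_i=0$. Comparison with an integral gives

$$\sum u_i^{1+\lambda}\le C\sum_{S_i>0}a_iS_i^{-2-2\lambda}<\infty.$$

For $\hat f_n$, either $D=1$, or $\beta^{-2}\le S_n^{-2}\sum_{i\le n}v_i\le\sum_{i\le n}u_i$. In both cases

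$$D(\hat f_n)^{-2}\le C\Big(1+\sum_{i\le n}u_i\Big).$$

Hardy's inequality gives the first assertion. Hölder's inequality, applied to the tails of $(u_i)$, gives $\sum_{i\le n}u_i=o(n^{2\rho})$, and hence the second.

(b) Put $h_n=c\sum_{i\ge n}(i\varepsilon_i)^{-2}$, with $c$ so small that $h_1\le d$. By Copson's inequality, $\sum h_n^{1+\lambda}<\infty$. The $h_n$ decrease to zero, and $\gamma_n\ge nh_n\ge c\,\varepsilon_n^{-2}$.

Now $\gamma_nf_n(0)$ is a sum of independent indicators. For large $n$ its variance is at least $c\gamma_n$, uniformly over $\mathcal F$. Its mean differs from $\gamma_nf(0)$ by at most $L\sum h_i^{1+\lambda}=O(1)$. The Berry–Esseen theorem therefore gives $D=O(\gamma_n^{-1/2})=O(\varepsilon_n)$. ∎

*Remark:* The rate $n^{-\rho}(\log n)^a$ is thus attainable by (1.1) if and only if $a>1/(2+2\lambda)$. Part (a) uses only the two fixed densities $f_0$ and $f_1$, which are Lipschitz of order $\min(\lambda,1)$ on the whole line. For $\lambda\le1$, the case considered by Prakasa Rao, we have $\rho\le1/4$. The order $n^{-1/3}$ noted in his remark is then out of reach when the centring is at the true density.

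## 3. BEST CONSTANTS FOR POSITIVE ESTIMATORS

For bounded, compactly supported functions $g_1,\dots,g_n\ge0$ put

$$V=\sum\int g_i^2,\qquad T=\sum\int g_i^3,\qquad B=\sum\int|u|^\lambda g_i(u)\,du.$$

When $V>0$ put also

$$\kappa=\frac{T}{6A^{1/2}V^{3/2}},\qquad \tau=\frac{LB}{(AV)^{1/2}},\qquad \mathcal H=\frac{n^\lambda\,T^{1+2\lambda}B}{V^{2+3\lambda}}.$$

Here $\kappa$ measures skewness and $\tau$ measures standardized bias. None of the three quantities changes when all the $g_i$ are multiplied by one positive constant.

Define

$$K(u)=1+\sqrt{1-\tfrac34|u|^\lambda}\quad(|u|\le1),\qquad K(u)=0\quad(|u|>1), \tag{3.1}$$

and let $H$ be the value of $\mathcal H$ for $n=1$ and $g_1=K$. The following inequality is of Carlson–Levin type.

**Lemma 3.1:** *For all such $g_1,\dots,g_n$, we have $n^\lambda T^{1+2\lambda}B\ge HV^{2+3\lambda}$.*

*Proof:* Assume $V>0$, and let $V_K,T_K,B_K$ belong to $K$. Replacing every $g_i(u)$ by $ag_i(u/h)$ leaves $\mathcal H$ unchanged. Choose $a$ and $h$ so that $T=nT_K$ and $B=nB_K$.

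On $g\ge0$, the cubic $3g^2-g^3-\frac94|u|^\lambda g$ is largest either at $0$ or at its larger critical point $g=1+(1-\frac34|u|^\lambda)^{1/2}$, if that exists. Its value there is $g^2(2g-3)$, which is non-negative exactly when $|u|\le1$. So $K(u)$ is a maximizer for every $u$. Integrating and summing,

$$3V-T-\tfrac94B\le n\big(3V_K-T_K-\tfrac94B_K\big).$$

Hence $V\le nV_K$, that is, $\mathcal H\ge H$. ∎

Let $w=(1+2\lambda)/(2+2\lambda)$, so that $\rho=\lambda(1-w)$. Let $z$ be the positive root of

$$z=w(1+e^{-z}),$$

and define

$$C^*=\Big(\frac2{\pi A}\Big)^{1/2}\frac1{1+e^z}\Big(\frac z{6w}\Big)^w\Big(\frac{LH}{1-w}\Big)^{1-w}. \tag{3.2}$$

The weighted arithmetic–geometric mean inequality gives

$$\sqrt{\frac2\pi}\ \frac{z\kappa+\tau}{1+e^z}\ \ge\ C^*n^{-\rho}\Big(\frac{\mathcal H}H\Big)^{1-w}, \tag{3.3}$$

with equality when $\tau/\kappa=z(1-w)/w$.

For an arbitrary positive estimator, the third moments may be infinite or may come from rare large values. We therefore truncate. Put $\sigma_{(i)}^2=\sum_{j\le i}\operatorname{var}_0g_j(X_j)$ and

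$$\tilde g_i(u)=g_i(u)\,\mathbf 1\{|u|\le\epsilon,\ g_i(u)\le\epsilon\sigma_{(i)}\}. \tag{3.4}$$

**Lemma 3.2:** *Consider a sequence of positive estimators with $D\to0$, and let $0<\delta<1$. For every sufficiently small fixed $\epsilon>0$, the quantities formed from (3.4) eventually satisfy $V>0$ and*

$$D\ge(1-\delta)\sqrt{\frac2\pi}\ \frac{z\kappa+\tau}{1+e^z}. \tag{3.5}$$

*Proof:* We first show that

$$AV/\sigma_0^2\to1. \tag{3.6}$$

By Lemma 2.3, $\sum q_i\to1$. For any $a>0$, the part of $\sum q_i$ removed by truncation has three sources.

- Indices with $\sigma_{(i)}\le a\sigma_0$ contribute at most $a^2+\sum m_i^2$.
- For the other indices, $g_i>\epsilon\sigma_{(i)}$ implies $Y_i>\epsilon a$. These values contribute $O(\Lambda)$.
- Values with $g_i\le\epsilon\sigma_{(i)}$ and $|X_i|>\epsilon$ contribute $O(\beta)$.

Since $a$ is arbitrary, (3.6) follows.

Next let $\zeta_1(u)=L\min\{|u|,(2\epsilon-|u|)_+\}^\lambda$. Let $\zeta_2$ be the symmetric tent function on $[d/2,d]$ with the same integral. For small $\epsilon$, the densities

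$$f_\pm=f_0\pm(\zeta_1-\zeta_2)$$

lie in $\mathcal F$ and equal $A$ at $0$. In the rest of the proof, constants written as $C$ or $O(\cdot)$ do not depend on $\epsilon$.

We have $f_\pm/f_0=1+O(\epsilon^\lambda)$, and hence $\sigma_\pm/\sigma_0=1+O(\epsilon^\lambda)$. Moreover $\zeta_1\le C\psi f_0$, $\zeta_2\le C\epsilon^{1+\lambda}\psi f_0$, and

$$\sigma_\pm b_\pm=\sigma_0b_0\pm\sum\int g_i(\zeta_1-\zeta_2).$$

Lemma 2.3 now gives $b_\pm=O(D)$ and

$$b_+-b_-\ge2LB/\sigma_0-C\epsilon^\lambda D. \tag{3.7}$$

It also gives $R=o(D)$ under $f_\pm$. By (2.3), for fixed $y$,

$$\sum E_\pm Q\big(y,g_i(X_i)/\sigma_\pm\big)=\sum E_0Q(y,Y_i)+O(\epsilon^\lambda D).$$

Take $s=1+\epsilon$ and $y=\sqrt{2z}$. Apply (2.5) under $f_-$ at $0$, and under $f_+$ at $y$ and $-y$. Adding the first bound to the average of the other two, we obtain

$$\sum E_0U(Y_i)+b_+-b_-\le D\Big\{\frac1{\phi_s(0)}+\frac1{\phi_s(y)}+C\epsilon^\lambda+o(1)\Big\}, \tag{3.8}$$

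where

$$U(u)=Q(0,u)-\frac{Q(y,u)+Q(-y,u)}2=\int_0^ue^{-t^2/2s^2}\Big(\cosh\frac{yt}{s^2}-1\Big)dt.$$

The function $U$ is non-negative on the whole half-line $u\ge0$. Large values of the summands therefore cannot cancel the skewness of the small ones.

For $0\le u\le\epsilon$ we have $U(u)\ge(1-C\epsilon)zu^3/3$, so

$$\sum E_0U(Y_i)\ge(1-C\epsilon)\frac{zAT}{3\sigma_0^3}.$$

Substituting this, (3.6) and (3.7) in (3.8) yields

$$2(1-C\epsilon-o(1))(z\kappa+\tau)\le D\{\sqrt{2\pi}\,(1+e^z)+C\epsilon+C\epsilon^\lambda+o(1)\}.$$

For small $\epsilon$ this gives (3.5). ∎

For $v>0$ define

$$\Gamma(v)=\frac{(\lambda+2v)^{2+3\lambda}}{(1+\lambda)^\lambda\,v\,(\lambda+3v)^{1+2\lambda}}.$$

The number $\lambda+2v$ is the arithmetic mean of $1+\lambda$, $v$ and $\lambda+3v$, with weights proportional to $\lambda$, $1$ and $1+2\lambda$. Hence $\Gamma(v)>1$. Further, $\Gamma$ tends to infinity at $0$ and at $\infty$, and $\Gamma'(v)=0$ reduces to $6v^2-4v-\lambda=0$. So $\Gamma$ is least at

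$$\nu=\frac{2+\sqrt{4+6\lambda}}6\in(0,1]. \tag{3.9}$$

**Theorem 3.3:** *Let $D$ be defined over the class (2.7). Every sequence of positive estimators $\hat f_n$, based on $n$ observations, satisfies*

$$\liminf_{n\to\infty}n^\rho D(\hat f_n)\ge C^*. \tag{3.10}$$

*If the sequence is recursive, then also*

$$\limsup_{n\to\infty}n^\rho D(\hat f_n)\ge C^*\,\Gamma(\nu)^{1/(2+2\lambda)}. \tag{3.11}$$

*Proof:* For (3.10) it suffices to consider subsequences on which $D\to0$. Combine (3.5), (3.3) and Lemma 3.1, and let $\delta\to0$.

For (3.11) we may assume that $D(\hat f_n)=O(n^{-\rho})$. Fix $\delta$ and $\epsilon$ as in Lemma 3.2. The factor $c_n$ cancels from the indicator in (3.4), and from $\kappa$, $\tau$ and $\mathcal H$. We may therefore take $V_n,T_n,B_n$ to be partial sums of three fixed non-negative series, with $n$th terms $V_n',T_n',B_n'$. By (3.3) and (3.5), it is enough to prove

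$$\limsup\mathcal H_n\ge H\,\Gamma(\nu). \tag{3.12}$$

For large $n$ the three sums are positive, and (3.5) gives

$$T_n\le CV_n^{3/2}n^{-\rho},\qquad B_n\le CV_n^{1/2}n^{-\rho}. \tag{3.13}$$

Since $B_n$ is non-decreasing, $V_n\ge cn^{2\rho}\to\infty$.

Suppose that $\mathcal H_j\le GH$ for all $j\ge n_0$. Lemma 3.1, applied to the single function $\tilde g_j$, then shows that

$$\Big(\frac{V_j'}{V_j}\Big)^{2+3\lambda}\le G\Big(\frac{T_j'}{T_j}\Big)^{1+2\lambda}\,\frac{B_j'}{B_j}\,\Big(\frac1j\Big)^\lambda.$$

In particular $V_j'/V_j\to0$, so that $\sum_{n_0<j\le n}V_j'/V_j\sim\log V_n$. We also have $T_j'/T_j\le\log(T_j/T_{j-1})$, and likewise for $B$. Take the $(2+3\lambda)$th root, sum over $n_0<j\le n$, and apply Hölder's inequality. The result is

$$(1-o(1))(\log V_n)^{2+3\lambda}\le G\Big(\log\frac{T_n}{T_{n_0}}\Big)^{1+2\lambda}\Big(\log\frac{B_n}{B_{n_0}}\Big)(\log n)^\lambda. \tag{3.14}$$

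Define $v_n$ by $C_1V_n=n^{(\lambda+2v_n)/(1+\lambda)}$. If the constant $C_1$ is large enough, (3.13) gives, for large $n$,

$$v_n>0,\qquad \frac{T_n}{T_{n_0}}\le n^{(\lambda+3v_n)/(1+\lambda)},\qquad \frac{B_n}{B_{n_0}}\le n^{v_n/(1+\lambda)}.$$

Since $\log V_n\sim\log(C_1V_n)$, inequality (3.14) implies $G\ge(1-o(1))\Gamma(v_n)$. Hence $G\ge\Gamma(\nu)$, which proves (3.12). ∎

It remains to attain these bounds. For a constant $h>0$ put

$$h_i=\min\{d,\ h\,i^{-1/(1+\lambda)}\},\qquad g_i(u)=h_i^{-\nu}K(u/h_i).$$

Form $V,T,B,\kappa,\tau$ from $g_1,\dots,g_n$, now without truncation. Let $\omega=2-z-e^{-z}$ and define

$$\hat f_n=\frac{\sum_{i\le n}g_i(X_i)}{\sum_{i\le n}\int g_i-\omega T/(6AV)}. \tag{3.15}$$

The subtracted term has relative order $1/(nh_n)$ and offsets part of the skewness. For the finitely many $n$ at which the denominator is not positive, replace the denominator by $1$. The sequence (3.15) is recursive. Its *fixed-bandwidth version* is obtained by replacing each of $h_1,\dots,h_n$ by $h_n$.

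**Theorem 3.4:** *For a suitable $h$, depending only on $\lambda$ and $L$, the estimator (3.15) satisfies (3.11) with equality. For another such $h$, its fixed-bandwidth version satisfies $n^\rho D\to C^*$. Thus both constants in Theorem 3.3 are best possible.*

*Proof:* In the fixed-bandwidth case $\mathcal H=H$. In the recursive case,

$$\sum_{i\le n}h_i^a\sim\frac{1+\lambda}{1+\lambda-a}\,nh_n^a\qquad(a<1+\lambda),$$

which gives $\mathcal H\to H\Gamma(\nu)$. In both cases $\kappa\asymp N^{-1/2}$, where $N=nh_n$, and $\tau/\kappa=6LBV/T$ tends to a positive multiple of $h^{1+\lambda}$. Choose $h$ so that

$$\tau/\kappa\to p,\qquad p=\frac{z(1-w)}w=1+e^{-z}-z.$$

Then (3.3) is asymptotically an equality, and its left side is asymptotic to $2e^{-z}\phi(0)\kappa$. In view of Theorem 3.3, it suffices to prove

$$D\le(1+o(1))\,2e^{-z}\phi(0)\,\kappa. \tag{3.16}$$

All the estimates below are uniform over $f\in\mathcal F$. Since $f\ge0$, the slope $a$ in (2.7) is uniformly bounded. Hence $f(u)=f(0)+O(|u|^{\min(\lambda,1)})$ on $[-d,d]$.

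Write $f(0)=\theta A$, with $1\le\theta\le3/2$. Use the notation of Lemma 2.1 for $W=(\hat f_n-f(0))/\sigma_f$ under $f$. We have $\sum\operatorname{var}g_i(X_i)\sim\theta AV$. Since $K$ is even, $|\sum Eg_i(X_i)-f(0)\sum\int g_i|\le LB$. Therefore

$$\tfrac16\sum EY_i^3\sim\theta^{-1/2}\kappa,\qquad b=\theta^{-1/2}\kappa\,(\theta\omega+\xi p)+o(\kappa) \tag{3.17}$$

for some $|\xi|\le1$. Moreover $Y_i\le CN^{-1/2}$ and $m_i\le Ch_n^\nu N^{-1/2}$. It follows that

$$R=O(N^{-2/3}+h_n^\nu N^{-1/2}),\qquad \sum E\,e(tY_i)=\frac{(\mathrm it)^3}6\sum EY_i^3+O(t^4/N).$$

The image of Lebesgue measure on $[-1,1]$ under $K$ is absolutely continuous. Hence $\int_{-1}^1\{1-\cos vK(u)\}\,du\ge c\min(v^2,1)$ for all real $v$. For large $n$ and $n/2<i\le n$, this gives

$$1-|Ee^{\mathrm itY_i}|^2\ge P(Y_i=0)\,E(1-\cos tY_i)\ge c\,h_n\min(t^2/N,1).$$

Consequently $|Ee^{\mathrm itW}|\le\exp\{-c\min(t^2,N)\}$.

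Apply Esseen's smoothing inequality on $[-N,N]$, using (2.4) for $|t|\le\log N$ and the last bound elsewhere. Together with (3.17), it yields, uniformly in $y$,

$$P(W\le y)-\Phi(y)=\theta^{-1/2}\kappa\,\phi(y)\{1-y^2-\theta\omega-\xi p\}+o(\kappa).$$

Putting $t=y^2/2$, we see that (3.16) follows once we show

$$\theta^{-1/2}e^{-t}\{|1-2t-\theta\omega|+p\}\le2e^{-z}\qquad(t\ge0,\ 1\le\theta\le\tfrac32). \tag{3.18}$$

Since $1/2<w\le5/6$, we have $0.7<z<1.2$, and so $0<\omega<0.81<2\log\frac32$.

If $1-2t-\theta\omega\ge0$, the left side of (3.18) is at most $1-\omega+p=2e^{-z}$. Otherwise, maximizing over $t$ and using $\omega+p=3-2z$ bounds it by

$$2e^{-z}\,\theta^{-1/2}e^{(\theta-1)\omega/2}.$$

By concavity, $\log\theta\ge2(\theta-1)\log\frac32\ge(\theta-1)\omega$ on $[1,\frac32]$. This proves (3.18). ∎

*Example:* Let $\lambda=2$. The kernel (3.1) is an arc of an ellipse standing on a rectangle. It falls to three quarters of its central height and then jumps to zero.

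Here $\nu=1$. Up to a factor $1+O(n^{-2/3})$, the optimal recursive estimator (3.15) is therefore the equally weighted estimator of Wolverton, Wagner and Yamato, with kernel $K/\int K$ and $h_i$ of order $i^{-1/3}$. Since $\Gamma(1)=65536/28125$, recursion multiplies the best constant in front of $n^{-1/3}$ by $\Gamma(1)^{1/6}\approx1.151$. This amounts to about $53$ per cent more observations. With the weights of (1.1), no delta-family of positive type and no bandwidth sequence reaches even $n^{-1/3}(\log n)^{1/6}$.

For $\lambda=1$ the best order is $n^{-1/4}$. The factor lost by recursion is then about $1.172$, or $89$ per cent more observations.
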